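\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{{\sf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\clE}{{\cal E}}
\newcommand{\clN}{{\cal N}}
\newcommand{\clO}{{\cal O}}
\newcommand{\clP}{{\cal P}}
\newcommand{\clV}{{\cal V}}
\newcommand{\clZ}{{\cal Z}}
\newcommand{\ones}{{\sf 1}}
\newcommand{\tp}{{\sf T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Poincar\'e Inequality and Detectability for Finite-State
HMMs in White Noise: A Short Proof}
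\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Kim, Joshi and Mehta on hidden Markov
models (HMMs) with a finite state-space and white noise observations: the
Poincar\'e constant of the filter is positive at every non-degenerate prior if
and only if the HMM is detectable. The energy is read as the mean-square
distance between the initial and the terminal estimation errors. A vanishing
constant then yields a non-zero function of the initial state that is
determined by the terminal state and has zero mean given the observations.
Detectability excludes such a function. For the converse, the prior is the
absolute value of an unobservable invariant signed measure. The proof needs no
minimizer of the energy, no equation for conditional covariances along the dual
system, and no ergodic decomposition.
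\end{abstract}

\section{Introduction}\label{sec:intro}

The variance that a Markov semigroup dissipates is a squared distance. To see
this, let $X$ be a Markov chain with semigroup $\{P_t:t\ge0\}$. Because
$(P_\tau f)(X_0)$ is the projection of $f(X_\tau)$ onto the functions of $X_0$,
\[
\var\big(f(X_\tau)\big)-\var\big((P_\tau f)(X_0)\big)
=\E\big(|f(X_\tau)-(P_\tau f)(X_0)|^2\big).
\]
Dissipation therefore fails only if some non-constant function of the initial
state can be read off from the terminal state. On a finite state-space, this
accounts for the Poincar\'e inequality (PI) of an irreducible chain.

Kim, Joshi and Mehta~\cite{KJM} studied a PI for the nonlinear filter of a
hidden Markov model (HMM). It measures the contraction of their \emph{backward
map}, and its energy is defined through a backward stochastic differential
equation (BSDE). Their main result~\cite[Props.~6 and~7]{KJM} concerns a finite
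state-space and white noise observations. It says that the Poincar\'e constant
is positive at every non-degenerate prior (see Defn.~\ref{def:PI}) if and only
if the HMM is detectable.

\subsection{Aims and contributions of this paper}

The aim is to prove this result, in full, by an argument close to the one above
for Markov chains. Three questions guide the proof:
\begin{enumerate}
\item[\textbf{Q1.}] Which distance does the energy of the filter measure?
\item[\textbf{Q2.}] Which functions of the initial state have zero mean given
the observations?
\item[\textbf{Q3.}] Why is detectability the exact condition for the distance
to stay away from zero?
\end{enumerate}
The answers are Lem.~\ref{lem:energy} for Q1, Lem.~\ref{lem:obs} for Q2, and
Props.~\ref{prop:suff}--\ref{prop:nec} for Q3. The two lemmas are known in
substance, and each is proved here by one calculation. The contribution is the
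short passage from them to the theorem. Only textbook facts are used without
proof. As in~\cite{KJM}, the conclusion is positivity at each prior, with no
explicit or uniform lower bound.

The closest earlier work, besides~\cite{KJM}, is~\cite{KMvar}, where the PI is
related to ergodicity and observability. Both rest on the duality theory
of~\cite{KMM,KMI,KMII}. Observability and detectability of an HMM are due to van
Handel~\cite{vH}, who showed that detectability characterizes stability of the
finite-state filter. Recently, Mehta~\cite{Mehta} obtained a counterpart of the
theorem in discrete time, for a finite observation alphabet, using a duality
theory for backward difference equations. There the random functions form a
finite-dimensional space, which is not so for the white noise model.

\subsection{Outline of the remainder of this paper}

The model and the standard tools are collected in Sec.~\ref{sec:prelim}.
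Sec.~\ref{sec:PI} recalls the PI and expresses the energy as a distance. The
main result is stated and compared with earlier arguments in
Sec.~\ref{sec:main}, and an example follows in Sec.~\ref{sec:example}. The
Appendix contains the proofs.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Hidden Markov model (HMM)}

\newP{Assumption 1} Throughout, a horizon $\tau>0$ is fixed and the HMM $(A,H)$
is as follows:
\begin{enumerate}
\item $X$ is a right-continuous Markov chain on $\bS=\{1,\dots,d\}$, with rate
matrix $A$ and prior $X_0\sim\rho\in\clP(\bS)$.
\item $Z_t=\int_0^t h(X_s)\ud s+W_t$, where $h:\bS\to\R^m$ and $W$ is an
$m$-dimensional Brownian motion independent of $X$. The matrix
$H\in\R^{d\times m}$ has rows $h^\tp(x)$.
\end{enumerate}

\newP{Notation} Functions and signed measures on $\bS$ are vectors in $\R^d$,
with $\eta(f)=\eta^\tp f$. Products of functions are pointwise, and $\ones$ is
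the constant function $1$. Let $\clZ_t=\sigma(Z_s:s\le t)$, and let
$\pi_t(f)=\E(f(X_t)\mid\clZ_t)$ be the filter. For $f:\bS\to\R$ and
$v:\bS\to\R^m$,
\begin{align*}
(\Gamma f)(x)&:=\textstyle\sum_y A(x,y)\,(f(y)-f(x))^2,\\
\clV_t(h,f)&:=\pi_t(hf)-\pi_t(h)\pi_t(f),\\
\clV_t(v)&:=\pi_t(|v|^2)-|\pi_t(v)|^2 .
\end{align*}
The dependence of $\E$, $\pi_t$ and $\clV_t$ on $\rho$ is suppressed.

\newP{Standard tools} See~\cite[Ch.~3]{BC} for the first two
and~\cite[Sec.~III.19]{RW} for the third.
\begin{itemize}
\item (Kushner--Stratonovich) With $\ud I_t=\ud Z_t-\pi_t(h)\ud t$,
\begin{equation}\label{eq:KS}
\ud\pi_t(f)=\pi_t(Af)\ud t+\clV_t(h,f)^\tp\ud I_t .
\end{equation}
\item (Girsanov) On $[0,\tau]$, the law of $(X,Z)$ has the same null sets as
the product of the law of $X$ and Wiener measure.
\item (Feynman--Kac) For $k,g\in\R^d$, the mean of
$e^{\int_0^t k(X_s)\ud s}g(X_t)$ for the chain started at $x$ is
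$(e^{t(A+\diag k)}g)(x)$.
\end{itemize}

\subsection{Markov semigroup}

Let $P_t:=e^{tA}$ and $S_0:=\{f\in\R^d:Af=0\}$. Two elementary properties are
needed:
\begin{enumerate}
\item[(P1)] The set of positive entries of $P_t$ is the same for all $t>0$.
\item[(P2)] $P_\infty:=\lim_{t\to\infty}P_t$ exists. It is a stochastic matrix
and a projection onto $S_0$.
\end{enumerate}
For (P1), expand $P_t=e^{-at}e^{t(A+a\,\mathrm{Id})}$ in a power series, with
$a$ so large that $A+a\,\mathrm{Id}$ has non-negative entries. For (P2), the
non-zero eigenvalues of $A$ have negative real part by Gershgorin's theorem,
and the eigenvalue $0$ is semisimple because $P_t$ is bounded.

\section{Poincar\'e Inequality (PI) for HMM}\label{sec:PI}

\subsection{Energy and Poincar\'e constant}

The definitions are those of~\cite[Sec.~V]{KJM}. Let $\bH_\tau^\rho$ be the
space of $\clZ_\tau$-measurable random functions $F$ on $\bS$ with
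$\E(F(X_\tau)^2)<\infty$.

\newP{Dual optimal control system} For $F\in\bH_\tau^\rho$, $x\in\bS$ and
$0\le t\le\tau$,
\begin{align}
-\ud Y_t(x)&=\big((AY_t)(x)+h^\tp(x)(U_t+V_t(x))\big)\ud t\nonumber\\
&\qquad-V_t^\tp(x)\ud Z_t,\qquad Y_\tau=F,\label{eq:dual}\\
U_t&:=-\clV_t(h,Y_t)-\pi_t(V_t).\nonumber
\end{align}
The solution $(Y,V)$ is adapted to the observations, $Y$ is continuous, and
$\E\int_0^\tau\pi_t(Y_t^2+|V_t|^2)\ud t<\infty$. In particular, $Y_0$ is
deterministic. Well-posedness of~\eqref{eq:dual} is part of the setting
of~\cite{KJM}, and no argument below relies on it: sufficiency is proved for
arbitrary solutions, and necessity by writing one down.

\medskip
\begin{definition}\label{def:PI}
The \emph{energy} of $F$ is
\[
\clE^\rho(F):=\E\int_0^\tau\big(\pi_t(\Gamma Y_t)+|\clV_t(h,Y_t)|^2
+\clV_t(V_t)\big)\ud t .
\]
Let $\clN$ be the set of priors for which $\var(Y_0(X_0))=0$ for every
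$F\in\bH_\tau^\rho$. The other priors are called \emph{non-degenerate}. For
these, set
\[
\beta^\rho:=\inf\{\clE^\rho(F):F\in\bH_\tau^\rho,\ \var(Y_0(X_0))=1\}.
\]
The \emph{Poincar\'e constant} is $c^\rho:=\tau^{-1}\log(1+\beta^\rho)$ for
$\rho\notin\clN$, and $c^\rho:=0$ for $\rho\in\clN$.
\end{definition}

\subsection{Energy as a distance}

Along a solution of~\eqref{eq:dual}, define the \emph{estimation error}
\[
M_t:=Y_t(X_t)-\pi_t(Y_t).
\]
Its end values are $M_0=Y_0(X_0)-\rho(Y_0)$ and
$M_\tau=F(X_\tau)-\pi_\tau(F)$.

\medskip
\begin{lemma}[\textbf{Answer to Q1}]\label{lem:energy}
If $\clE^\rho(F)<\infty$, then
\[
\clE^\rho(F)=\E\big(|M_\tau-M_0|^2\big).
\]
\end{lemma}
\medskip
\begin{proof}
See Appendix~\ref{apdx:energy}.
\end{proof}

\medskip
\begin{remark}
The lemma is a form of the duality principle of~\cite{KMM}
and~\cite[Prop.~1]{KMII}. In~\cite{KJM} that principle is used as a difference
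of two variances. Written as a distance, it shows that convergence of $M_0$,
which lies in a finite-dimensional space, forces strong convergence of $M_\tau$
when the energy tends to zero.
\end{remark}

\section{PI and HMM Model Properties}\label{sec:main}

\begin{definition}
The space $\clO$ of \emph{observable functions} is the smallest subspace of
$\R^d$ that contains $\ones$ and is invariant under $A$ and under $\diag(Hv)$
for all $v\in\R^m$. The HMM is \emph{observable} if $\clO=\R^d$, and
\emph{detectable} if $S_0\subset\clO$. The chain is \emph{ergodic} if
$S_0=\operatorname{span}\{\ones\}$.
\end{definition}

\medskip
\begin{lemma}[\textbf{Answer to Q2}]\label{lem:obs}
For $\rho\in\clP(\bS)$ and $f\in\R^d$,
\[
\E(f(X_0)\mid\clZ_\tau)=0\ \text{a.s.}\iff\rho(fg)=0\quad\forall g\in\clO .
\]
\end{lemma}
\medskip
\begin{proof}
See Appendix~\ref{apdx:obs}.
\end{proof}

\medskip
\begin{remark}
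This is van Handel's description of the observable functions~\cite[Lem.~9]{vH};
see also~\cite{KMI}. The proof given here uses two standard devices: the
exponential test variables of filtering theory~\cite{BC}, and differentiation
in the switching times of a piecewise constant input~\cite{HK}.
\end{remark}

\subsection{Main result}

The following are Props.~6 and~7 of~\cite{KJM}.

\medskip
\begin{proposition}[\textbf{Answer to Q3, sufficiency}]\label{prop:suff}
Under Assumption~1, suppose the chain is ergodic, or the HMM is observable, or
the HMM is detectable. Then $c^\rho>0$ for every
$\rho\in\clP(\bS)\setminus\clN$.
\end{proposition}
\medskip
\begin{proof}
See Appendix~\ref{apdx:suff}.
\end{proof}

\medskip
\begin{proposition}[\textbf{Answer to Q3, necessity}]\label{prop:nec}
Under Assumption~1, suppose $c^\rho>0$ for every
$\rho\in\clP(\bS)\setminus\clN$. Then the HMM is detectable.
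\end{proposition}
\medskip
\begin{proof}
See Appendix~\ref{apdx:nec}.
\end{proof}

\medskip
\begin{remark}[Comparison with the original proof]
Apart from the duality principle, the proof in~\cite{KJM} has three parts. Each
is replaced here by something more elementary.
\begin{enumerate}
\item There, a minimizer of the energy is constructed from weak compactness in
$\bH_\tau^\rho$, convexity, and a bound on a functional derivative. Here, one
takes a convergent subsequence of unit vectors in $\R^d$.
\item There, the minimizing trajectory is analyzed through the support of the
filter and a stochastic equation for $\clV_t(f,Y_t)$, imported
from~\cite[Appdx.~D]{KMvar}. The converse needs a second stochastic argument.
Here, no minimizing trajectory is analyzed. Fubini's theorem removes the
observations, and the single identity~\eqref{eq:FK} serves both directions.
\item There, the converse passes through an ergodic partition, a reduction to
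two classes, and a dimension count. Here, the prior and the terminal condition
are read off from the modulus and the sign of one vector.
\end{enumerate}
\end{remark}

\medskip
\begin{remark}[Comparison with the intrinsic approach]
Conditioning on the pair $(X_\tau,Z)$ is the basis of the forward
map~\cite{CLvH}. Equivalence with a product measure is the non-degeneracy that
lets a conditioned signal inherit properties of the signal~\cite{vHcond}. Both
ideas enter Appendix~\ref{apdx:suff}, but only on a finite horizon, so no tail
$\sigma$-algebra appears. The use of unobservable signed measures and their
Hahn decomposition in Appendix~\ref{apdx:nec} follows~\cite{vH}.
\end{remark}

\section{Example}\label{sec:example}

To illustrate the construction for Prop.~\ref{prop:nec}, add a transient fifth
state to the non-detectable model of~\cite[Sec.~VII]{KJM}:
\[
A=\begin{pmatrix}
-1&1&0&0&0\\ 2&-2&0&0&0\\ 0&0&-1&1&0\\ 0&0&2&-2&0\\ 1&0&1&0&-2
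\end{pmatrix},\quad
H=\begin{pmatrix}2\\0\\2\\0\\0\end{pmatrix}.
\]
Every $g\in\clO$ has $g(1)=g(3)$ and $g(2)=g(4)$. Thus the invariant signed
measure $\eta=\frac16(2,1,-2,-1,0)^\tp$ annihilates $\clO$. The construction
returns
\[
\rho=\tfrac16(2,1,2,1,0)^\tp,\qquad F=(1,1,-1,-1,0)^\tp .
\]
The solution $(Y,V)\equiv(F,0)$ has unit variance and zero energy, so
$c^\rho=0$.

\appendix

\subsection{Proof of Lemma~\ref{lem:energy}}\label{apdx:energy}

Apply the product rule to $Y_t(X_t)=\sum_x 1_{[X_t=x]}Y_t(x)$. The terms in
$AY_t$ cancel, leaving
\[
\ud Y_t(X_t)=-U_t^\tp\ud Z_t+(U_t+V_t(X_t))^\tp\ud W_t+\ud N_t .
\]
Here $N$ is the compensated sum of the jumps $Y_t(X_t)-Y_t(X_{t-})$. It is a
local martingale of finite variation, with
$\ud\langle N\rangle_t=(\Gamma Y_t)(X_t)\ud t$.

Apply the product rule also to $\pi_t(Y_t)=\sum_x\pi_t(x)Y_t(x)$. The next
three lines come from~\eqref{eq:KS}, from~\eqref{eq:dual}, and from the
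covariation, respectively:
\begin{align*}
\ud\pi_t(Y_t)&=\pi_t(AY_t)\ud t+\clV_t(h,Y_t)^\tp\ud I_t\\
&\quad-\pi_t\big(AY_t+h^\tp(U_t+V_t)\big)\ud t+\pi_t(V_t)^\tp\ud Z_t\\
&\quad+\big(\pi_t(h^\tp V_t)-\pi_t(h)^\tp\pi_t(V_t)\big)\ud t .
\end{align*}
Their sum is $-U_t^\tp\ud I_t-U_t^\tp\pi_t(h)\ud t=-U_t^\tp\ud Z_t$. Hence
$\ud M_t=(U_t+V_t(X_t))^\tp\ud W_t+\ud N_t$ is a sum of two orthogonal local
martingales, and
\[
\E\langle M\rangle_\tau
=\E\int_0^\tau\pi_t\big(|U_t+V_t|^2+\Gamma Y_t\big)\ud t=\clE^\rho(F).
\]
The last step uses $\pi_t(|U_t+V_t|^2)=|U_t+\pi_t(V_t)|^2+\clV_t(V_t)$. As the
energy is finite, $M$ is a square-integrable martingale and
$\E(|M_\tau-M_0|^2)=\E\langle M\rangle_\tau$. \done

\subsection{Proof of Lemma~\ref{lem:obs}}\label{apdx:obs}

Put $B(v):=A+\diag(Hv)$. Let $u$ be the step function that takes values
$v_1,\dots,v_n\in\R^m$ on consecutive intervals of lengths $t_1,\dots,t_n>0$,
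starting at time $0$ and ending at $T=t_1+\dots+t_n\le\tau$. Integrate out $W$,
and then use the Markov property and the Feynman--Kac formula:
\begin{align}
\E\Big(f(X_0)&\,e^{\int_0^T u^\tp\ud Z-\frac12\int_0^T|u|^2\ud t}\Big)
=\E\Big(f(X_0)\,e^{\int_0^T u_t^\tp h(X_t)\ud t}\Big)\nonumber\\
&=\rho\big(f\;e^{t_1B(v_1)}\cdots e^{t_nB(v_n)}\ones\big).\label{eq:FK}
\end{align}

By uniqueness of Laplace transforms, the left side vanishes for all $u$ if and
only if $f(X_0)$ has zero integral over every event determined by finitely many
increments of $Z$ in $[0,\tau]$. This means $\E(f(X_0)\mid\clZ_\tau)=0$.

The right side is entire in $(t_1,\dots,t_n)$. It therefore vanishes for all
$u$ if and only if $\rho(fg)=0$ for every
$g=B(v_1)^{k_1}\cdots B(v_n)^{k_n}\ones$ with $k_i\ge0$. These vectors span
$\clO$, because $A=B(0)$ and $\diag(Hv)=B(v)-B(0)$. \done

\subsection{Proof of Proposition~\ref{prop:suff}}\label{apdx:suff}

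Each of the three hypotheses gives $S_0\subset\clO$. Suppose that
$\rho\notin\clN$ and $\beta^\rho=0$. Choose terminal conditions $F^{(n)}$ with
$\clE^\rho(F^{(n)})\to0$ and $M_0^{(n)}=f_n(X_0)$, where $\rho(f_n^2)=1$. The
space $L^2(\rho)$ is finite-dimensional, so along a subsequence $f_n\to f$ with
$\rho(f^2)=1$. By Lem.~\ref{lem:energy},
\[
F^{(n)}(X_\tau)-\pi_\tau(F^{(n)})\longrightarrow f(X_0)\quad\text{in }L^2 .
\]
Each term of this sequence is a function of $(X_\tau,Z)$ and has zero mean
given $\clZ_\tau$. Both properties pass to the limit. Thus, for some Borel
function $G$,
\[
f(X_0)=G(X_\tau,Z),\qquad\E(f(X_0)\mid\clZ_\tau)=0\qquad\text{a.s.}
\]

By Girsanov's theorem, the first equality also holds a.s.\ when $X$ and $Z$ are
made independent. By Fubini's theorem, there is then a fixed path $z$ such that
$g:=G(\cdot,z)$ satisfies $f(X_0)=g(X_\tau)$ a.s. In other words, $g(y)=f(x)$
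whenever $\rho(x)P_\tau(x,y)>0$. By (P1), $P_tg=f$ on the support of $\rho$ for
all $t>0$, and hence $P_\infty g=f$ there.

Now $P_\infty g\in S_0\subset\clO$ by (P2). The second equality and
Lem.~\ref{lem:obs} give
\[
0=\rho(f\,P_\infty g)=\rho(f^2)=1,
\]
a contradiction. \done

\subsection{Proof of Proposition~\ref{prop:nec}}\label{apdx:nec}

Suppose $S_0\not\subset\clO$. Choose $\lambda\in\R^d$ that annihilates $\clO$
but not $S_0$, and put $\eta:=P_\infty^\tp\lambda$. Then $\eta\ne0$, because
$P_\infty$ fixes $S_0$. Also $\eta$ annihilates $\clO$, because $\clO$ is
invariant under $A$ and hence under $P_\infty$. Scale so that
$\sum_x|\eta(x)|=1$, and set
\[
\rho:=|\eta|,\qquad f:=P_\infty\sgn(\eta).
\]
By (P2), $Af=0$, $|f|\le1$, and $\eta(f)=\eta(\sgn\eta)=1$. The last two facts
force $f=\sgn\eta$ on the support of $\rho$. Consequently,
\[
\rho(f^2)=1,\qquad\rho(fg)=\eta(g)=0\quad\forall g\in\clO .
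\]

With this prior, $\E(f(X_0)f(X_t))=\rho(fP_tf)=1$. Since $|f|\le1$, it follows
that $f(X_t)=f(X_0)$ a.s. Lem.~\ref{lem:obs} then gives
\[
\pi_t(f)=\E(f(X_0)\mid\clZ_t)=0,\qquad0\le t\le\tau .
\]
The stochastic integral in~\eqref{eq:KS} must therefore vanish, so
$\clV_t(h,f)=0$. Hence $(Y,V)\equiv(f,0)$ solves~\eqref{eq:dual} with $F=f$ and
$U=0$. Its energy is finite because $\Gamma f$ is bounded, and it is zero by
Lem.~\ref{lem:energy} because $M_\tau=M_0=f(X_0)$. Finally,
$\var(Y_0(X_0))=1$. Thus $\rho\notin\clN$ and $c^\rho=0$. \done

\end{document}
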